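# How Many Uniform Samples, and How Many Centers, Does Clustering with Outliers Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liu and Ding showed that a small uniform sample suffices for $k$-center/median/means clustering with $z$ outliers when no optimal cluster is too small. Unless every optimal cluster outnumbers the outliers, their algorithms open logarithmically many extra centers. For $k$-median/means they also lose a constant factor and an additive term. We improve these guarantees while discarding exactly $z$ points, with a sample that is nearly linear in $k$ and independent of the input size and the dimension. One extra center always suffices, with ratio $4$ for $k$-center and ratio $1+\xi$ for Euclidean $k$-median/means. If every optimal cluster outnumbers the outliers, ratio $1+\xi$ needs no extra center, and we determine its sample complexity up to logarithmic factors. In particular, outliers raise the dependence on the accuracy from $\xi^{-2}$ to $\xi^{-4}$ for $k$-means, but not for $k$-median.

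## 1 Introduction

In center-based clustering with outliers, one chooses $k$ centers for $n$ points and may leave $z$ points unserved. The cheapest way to handle a large input is to cluster a **uniform sample**. However, a sample cannot tell whether a region holds $z$ points or $z+1$, and one unserved point can ruin the objective. Most sampling algorithms therefore discard more than $z$ points.

Huang, Liu and Ding [1] keep the exact budget on *$(\epsilon_1,\epsilon_2)$-significant* instances, where each optimal cluster has at least $\epsilon_1n/k$ points and $z=\epsilon_2n/k$. For $k$-center they obtain ratio $4$ with $k+O(\frac{\epsilon_2}{\epsilon_1}\log k)$ centers. For $k$-means they run a $c$-approximation on the sample and obtain cost $\alpha\cdot\mathrm{opt}+O(\xi)\mathcal L^2$ with $k+O(\frac{\epsilon_2}{\epsilon_1\xi^2}\log k)$ centers. Here $\alpha>6+4c$, and $\mathcal L$ is the largest diameter of an optimal cluster, so $\mathcal L^2$ can be of order $n\cdot\mathrm{opt}$. When $\epsilon_1>\epsilon_2$, they give bounds of the same kind with $k$ centers.

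**Our contributions and key ideas.** Let $m=1+\epsilon_2/\epsilon_1$, and let $l=1$ for $k$-median and $l=2$ for $k$-means. All our guarantees are purely multiplicative and **discard exactly $z$ points**.

| Problem | Condition | Centers | Ratio | Sample size | Theorems |
|---|---|---|---|---|---|
| $k$-center | none | $k+1$ | $4$ | $\tilde O(km^2/\epsilon_1)$ | 1 |
| $k$-median | $\epsilon_1>\epsilon_2$ | $k$ | $1+\xi$ | $\tilde\Theta\big(\frac{k\epsilon_1}{(\epsilon_1-\epsilon_2)^2\xi^2}\big)$ | 3, 5 |
| $k$-means | $\epsilon_1>\epsilon_2$ | $k$ | $1+\xi$ | $\tilde\Theta\big(\frac{k\epsilon_1}{(\epsilon_1-\epsilon_2)^2\xi^2}+\frac{k\epsilon_2}{\epsilon_1^2\xi^4}\big)$ | 3, 5 |
| $k$-median/means | none | $k+1$ | $1+\xi$ | $\tilde O\big(\frac{km^2}{\epsilon_1\xi^{2l+2}}\big)$ | 4 |

Theorem 6 shows that the extra center is necessary when $\epsilon_1\le\epsilon_2$, and that ratio $4$ is optimal in general metrics.

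There are two key ideas. First, if a sample solution abandons an optimal cluster, then its discarded points contain a dense ball. One center there frees enough of the outlier budget to absorb the sampling error, however many clusters were abandoned. Second, a cheap sample solution with large clusters has a small *total* displacement from the optimal centers, and hence a short description.

**Remark 1.** The running times behind the table are independent of $n$, but not polynomial in $k$. With a sample that is nearly quadratic in $k$, Theorem 2 gives ratio $4$ in polynomial time, and Theorem 4 turns any black-box $c$-approximation into a $(c+\xi)$-approximation.

### 1.1 Other related works

**Uniform sampling without outliers.** Meyerson et al. [2] introduced the lower bound on cluster sizes and obtained a constant ratio for $k$-median. Huang, Jiang and Lou [3] reached ratio $1+\xi$ with $\tilde O(k^2/(\epsilon_1\xi^3))$ samples. Carmel and Krauthgamer [4] treat $k$-means with $O(k^2/(\epsilon_1\xi^2))$ samples under an additional separation assumption. Theorem 3 uses fewer samples even for $z=0$.

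**Clustering with outliers.** The sampling results in [2, 5, 6] exceed the outlier budget. Gupta [7] studies uniform sampling when the clusters have size $\Omega(z\log k)$. Im et al. [8] and Jiang and Zhou [9] obtain constant ratios when the clusters exceed $z$ by a constant factor, the latter with exact budgets. Their running times are at least linear in $n$, as are those of robust coreset constructions [10].

**Borrowed techniques.** We compare centers through shared sample points as in the star-shaped transformation of [1]. Requiring large clusters on the sample, to keep solutions near the optimum, is from [3]. Lemma 4 combines the perceptron covering argument of Zhang [11] with the nearest-point anchoring of terminal embeddings [12]. Covering the square root of a loss is in the spirit of [13], and (2) is the usual variational formula for tail means [14].

### 1.2 Preliminaries

Samples are drawn independently with replacement and are treated as multisets. For a finite set $H$, remove the $z$ points of the input $P$ farthest from $H$. Let $\Delta^{-z}_\infty(P,H)$ be the largest remaining distance to $H$, and let $\Delta^{-z}_l(P,H)$ be the average of the $l$-th powers of the remaining distances. The three problems minimize these quantities over sets of $k$ centers.

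Fix optimal centers $O=\{o_1,\dots,o_k\}$ with clusters $C_1,\dots,C_k$. Their union $P_{\rm opt}$ is the set of *inliers*, and the other points are the *outliers*. The *mass* of a subset of $P$, or of a sample, is its fraction of the points.

**Definition 1 ([1]).** Put $\mu=\epsilon_1/k$, $\zeta=\epsilon_2/k$ and $\mu_j=|C_j|/n$. The instance is *$(\epsilon_1,\epsilon_2)$-significant* if $z=\zeta n$ and $\mu_j\ge\mu$ for all $j$.

All instances are significant, $0<\xi\le1/100$, and $0<\eta\le1/2$. The letter $C$ denotes sufficiently large constants, and $\tilde O$ hides logarithms of parameters other than $n$ and $d$. By Bernstein's inequality, the average $\bar X$ of $s$ independent copies of a $[0,1]$-valued variable with mean $u$ satisfies

$$\Pr[|\bar X-u|\ge\delta]\le2\exp\big(-s\delta^2/(2u+\delta)\big).\tag{1}$$

We also use a standard chaining bound. Write $P\psi$ for an expectation and $Q\psi$ for the average over $s\ge3$ independent draws.

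**Lemma 1.** Let $\mathcal G$ be a class of functions bounded by $b$ in absolute value, and let $A\ge1$. Suppose that each sample determines a number $R$, with $\mathbb ER^2\le\sigma^2$, such that:

- every $\psi\in\mathcal G$ has $L_2(Q)$-norm at most $R$;
- for every $\theta\in(0,1]$, the class splits into at most $\exp(A/\theta^2)$ parts of $L_2(Q)$-diameter at most $\theta R$.

Put $L=\log(s/\eta)$. With probability at least $1-\eta/2$,
$$\sup_{\psi\in\mathcal G}|P\psi-Q\psi|=O\big(\sigma L\sqrt{A/s}+bL/s\big).$$

*Proof.* Call the supremum $U$. By symmetrization, $\mathbb EU$ is at most twice the expected Rademacher average. The truncated Dudley bound [13] bounds that average by $O\big(\alpha+\int_\alpha^R\sqrt{\log N(t)/s}\,dt\big)$ for any $\alpha\le R$, where $N(t)$ is the $L_2(Q)$-covering number. Taking $\alpha=R/\sqrt s$ gives $\mathbb EU=O(\sigma\sqrt{A/s}\log s)$. Moreover $P\psi^2=\mathbb E\,Q\psi^2\le\sigma^2$. Bousquet's inequality [15, Chapter 12] then gives $U\le2\mathbb EU+O(\sigma\sqrt{L/s}+bL/s)$ with probability at least $1-\eta/2$. ∎

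## 2 $k$-Center clustering with outliers

This section applies to any metric space. Let $r$ be the optimal radius, which the algorithms do not know.

**High-level idea.** We set aside a part $Y$ of a sample $S$ of size $s$ and cover the rest with $k$ centers. Put $t=\lceil\mu s/2\rceil$. Among the balls that are centered in $Y$ and contain at least $t$ points of $Y$, take a smallest one. Denote its center by $e_Y$ and its radius by $a_Y$. The extra center is $e_Y$. If $|Y|<t$, we omit it and set $a_Y=\infty$.

**Lemma 2.** Suppose that each $C_j$ has at least $t$ points in $S$, and that $G$ covers $S\setminus Y$ with radius $2r$. If every $C_j$ meets $S\setminus Y$, then $G$ covers $P_{\rm opt}$ with radius $4r$. Otherwise $a_Y\le2r$.

*Proof.* Each $C_j$ has diameter at most $2r$. In the first case, apply the triangle inequality. In the second, $Y$ contains $t$ points of one cluster. ∎

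### 2.1 The First Algorithm

**Theorem 1.** Algorithm 1 uses $O\big(\frac{km^2}{\epsilon_1}\log^2\frac k{\epsilon_1\eta}\big)$ samples and returns a set $H$ of at most $k+1$ centers. With probability at least $1-\eta$, $\Delta^{-z}_\infty(P,H)\le4r$.

**Remark 2.** The algorithm performs $\exp\big(O(m\log^2\frac k{\epsilon_1\eta})\big)$ operations and distance evaluations. This is quasi-polynomial in the regime $m=O(1)$ considered in [1].

> **Algorithm 1.**
> 1. Draw $S$ of size $s=\lceil\frac C\mu\log\frac1{\mu\eta}\rceil$, and put $y=\lfloor(2\zeta+\mu)s\rfloor$. Draw an independent sample $S'$ of size $\lceil C\frac{\mu+\zeta}{\mu^2}(y\log(s+1)+\log\frac1\eta)\rceil$.
> 2. For every $Y\subsetneq S$ with $|Y|\le y$:
>    - Choose $k$ centers $G_Y$ in $S\setminus Y$ by farthest-first traversal [16]. Let $\rho_Y$ be their covering radius on $S\setminus Y$, and let $H_Y=G_Y\cup\{e_Y\}$.
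>    - Let $b_Y$ be the least radius at which $H_Y$ leaves mass at most $\zeta-\mu/16$ of $S'$ uncovered, or $\infty$ if there is none.
>    - Give $Y$ the score $2\rho_Y$ if $b_Y\le a_Y$, and $\max\{2\rho_Y,b_Y\}$ otherwise.
> 3. Return $H_Y$ for a set $Y$ of least score.

*Proof of Theorem 1.* Let $Y^*$ be the set of outliers in $S$. Each of the following four events fails with probability at most $\eta/4$.

(a) *Every cluster has at least $t$ points in $S$, and $|Y^*|\le y$.* This follows from (1).

(b) *Every ball centered in $S$ that contains $t$ points of $Y^*$ contains at least $\mu n/8$ outliers of $P$.* Condition on the center. The balls around it with fewer than $\mu n/8$ outliers are nested. By (1), the other draws hit the outliers in their union $t-1$ or more times with probability $\exp(-\Omega(\mu s))$. Take a union bound over the $s$ centers.

(c) *For every $Y$, $b_Y\ge\Delta^{-z}_\infty(P,H_Y)$.* Condition on $S$. The points at distance at least $\Delta^{-z}_\infty(P,H_Y)$ from $H_Y$ have mass above $\zeta$ in $P$. By (1) and a union bound over at most $(s+1)^y$ sets, they have mass above $\zeta-\mu/16$ in $S'$.

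(d) *If (a) and (b) hold, then $\rho_{Y^*}\le2r$ and $b_{Y^*}\le\max\{4r,a_{Y^*}\}$.* If $\rho_{Y^*}>2r$, the traversal exhibits $k+1$ inliers at pairwise distances above $2r$, which is impossible. So $G_{Y^*}$ covers $P_{\rm opt}$ with radius $4r$, by Lemma 2. Assume $a_{Y^*}<\infty$, since otherwise the second bound is trivial. By (b), the points farther than $\max\{4r,a_{Y^*}\}$ from $H_{Y^*}$ have mass at most $\zeta-\mu/8$ in $P$. By (1), their mass in $S'$ is at most $\zeta-\mu/16$.

Assume all four events. By (d), $Y^*$ has score at most $4r$, and hence so does the selected set $Y$. In particular $\rho_Y\le2r$. By Lemma 2, either we are done or $a_Y\le2r$. In the latter case, either $b_Y\le a_Y\le2r$ or $b_Y$ is at most the score. Thus $b_Y\le4r$, and (c) finishes the proof. ∎

### 2.2 The Second Algorithm

Chakrabarty, Negahbani and Sarkar [17] give a polynomial-time algorithm for $k$-center with outliers that respects both budgets and opens centers at input points. Its radius is at most twice the optimum over centers anywhere in the space.

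**Theorem 2.** Algorithm 2 achieves the guarantee of Theorem 1 with $\tilde O(k^2m/\epsilon_1)$ samples, in time polynomial in the sample size.

> **Algorithm 2.** Draw $S$ of the least size $s\ge3$ with $s\ge C\frac{\mu+\zeta}{\mu^2}\,k\log\frac s\eta$. Run [17] on $S$ with $\hat z=\lfloor(\zeta+\mu/8)s\rfloor$ outliers, obtaining centers $G$ and a discarded set $Y$. Return $H=G\cup\{e_Y\}$.

*Proof.* By (1), with probability at least $1-\eta/2$ the sample has at least $t$ points of every cluster and at most $\hat z$ outliers. Then $G$ covers $S\setminus Y$ with radius $2r$. By Lemma 2, either we are done, or at radius $2r$ the set $H$ leaves at most $\hat z-t\le(\zeta-3\mu/8)s$ sample points uncovered.

Fix at most $k+1$ positions of the sample and condition on the points drawn there. Suppose that, at radius $2r$, these points leave more than $z$ points of $P$ uncovered. The expected number of uncovered draws is then at least $\zeta s-(k+1)\ge(\zeta-\mu/8)s$. By (1), the actual number is at most $(\zeta-3\mu/8)s$ with probability $\exp(-\Omega(s\mu^2/(\mu+\zeta)))$. A union bound over $s^{k+1}$ choices of positions excludes this with probability at least $1-\eta/2$. So in the second case $\Delta^{-z}_\infty(P,H)\le2r$. ∎

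## 3 $k$-Median/Means clustering with outliers

Now $P\subset\mathbb R^d$, $l\in\{1,2\}$, and $f_H(x)=\mathrm{dist}(x,H)^l$.

**High-level idea.** We discard slightly more than a $\zeta$ fraction of the sample, which removes the heavy tail of the optimal cost. On $P$ the surplus points must be taken back. If every optimal center is near a returned center, these points cost about as much as they do in the optimum. Otherwise, the extra center serves other points cheaply in their place.

The algorithm has a parameter $\gamma$, which is either $\mu-\zeta$ (if this is positive) or $\mu$. A *sample solution* consists of centers $h_1,\dots,h_k$ and disjoint sets $S_1,\dots,S_k$ covering all but $\hat z$ points of $S$. Its cost is $\frac1s\sum_i\sum_{x\in S_i}\|x-h_i\|^l$. It is *balanced* if $|S_i|\ge(\mu-\gamma/5)s$ for all $i$.

A *free $c$-solver* returns a $c$-approximate sample solution. A *balanced $c$-solver* returns a balanced solution that is $c$-approximate among the balanced ones. We treat $c\ge1$ as a constant.

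> **Algorithm 3** (parameters $\gamma,\beta,s$).
> 1. Draw a uniform sample $S$ of size $s$, and put $\hat z=\lceil(\zeta+2\beta)s\rceil$.
> 2. Run the solver, obtaining $G=\{h_1,\dots,h_k\}$ and a discarded set $Y$.
> 3. If $\gamma=\mu-\zeta$ or $|Y|<\mu s/4$, return $H=G$. Otherwise return $H=G\cup\{e\}$, where $e\in Y$ is the center of a smallest ball that is centered in $Y$ and contains at least $\mu s/4$ points of $Y$.

Let $s(N)=\tilde O(N)$ be the least integer $s\ge3$ with $s\ge CN\log^3(s/\eta)$.

**Theorem 3.** Suppose $\epsilon_1>\epsilon_2$. Run Algorithm 3 with a balanced $(1+\xi)$-solver, $\gamma=\mu-\zeta$, $\beta=\min\{\xi\gamma,\xi^l\mu\}$ and $s=s(N)$, where
$$N=\frac{\mu}{\gamma^2\xi^2}+(l-1)\frac{\zeta}{\mu^2\xi^4}.$$
With probability at least $1-\eta$, its $k$ centers satisfy $\Delta^{-z}_l(P,H)\le(1+O(\xi))\Delta^{-z}_l(P,O)$.

**Remark 3.** A balanced $(1+\xi)$-solver can be implemented in time $s^{O(k/\xi^2)}d$. The candidate centers are all averages of $p=\lceil\xi^{-2}\rceil$ sample points, with repetition. For each $k$-tuple of candidates, a minimum-cost flow finds the best balanced assignment.

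The usual sampling argument [18] shows that these candidates suffice. Take a part $S_i$ with optimal center $h$. For $l=2$, the average of $p$ uniform draws from $S_i$ has expected cost $1+1/p$ times that of $h$. For $l=1$, either $h\in S_i$ is a candidate, or $\sum_{x\in S_i}(x-h)/\|x-h\|=0$. In the latter case, draw $x$ with probability proportional to $1/\|x-h\|$. Then $\mathbb Ex=h$, and $\mathbb E\|x-h\|^2$ is the product of the arithmetic mean $\bar r$ and the harmonic mean of the distances, so it is at most $\bar r^2$. Hence some candidate is within $\xi\bar r$ of $h$.

We need some notation and two lemmas. Sort $P$ by $f_O$, with the inliers first, and identify its $i$-th point with the interval $(\frac{i-1}n,\frac in]$. A draw is then a uniform *label* in $(0,1]$. Let $P$ also denote the uniform measure on labels, and let $Q$ be the empirical measure. Put $Z_u=(1-u,1]$, so that $Z_\zeta$ is the set of outliers.

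For $X\in\{P,Q\}$, let $q_{X,H}$ be the nondecreasing, left-continuous quantile function of $f_H$ under $X$. The trimmed cost is

$$T_u(X,H):=\int_0^{1-u}q_{X,H}=\max_{\tau\ge0}\big\{X\min(f_H,\tau)-u\tau\big\}.\tag{2}$$

The identity holds because $\int_0^1\min(q,\tau)\le\int_0^{1-u}q+u\tau$, with equality at $\tau=q(1-u)$. Note that $T_\zeta(P,H)=(1-\zeta)\Delta^{-z}_l(P,H)$.

Put $\Lambda=T_\zeta(P,O)$. If this is $0$, the proofs work with any $\Lambda>0$, and we let $\Lambda\downarrow0$. By monotonicity,

$$f_O\le\Lambda/b\quad\text{outside }Z_{\zeta+b}.\tag{3}$$

If $f_H(o_j)\le B$ for all $j$, then $\mathrm{dist}(\cdot,H)\le\mathrm{dist}(\cdot,O)+B^{1/l}$. This passes to quantiles and gives

$$q_{X,H}-q_{X,O}\le B+2(l-1)\sqrt{B\,q_{X,O}}.\tag{4}$$

If also $f_O(h)\le B$ for all $h\in H$, then (4) holds for the absolute difference.

Put $\hat\zeta=\hat z/s$. A sample point is *regular* if it lies outside $Z_{\zeta+\beta}$. It is *good* if it is regular and not in $Y$. For a good point $x\in C_j\cap S_i$, put $\delta(x)=\|o_j-h_i\|^l$. Both $f_G(o_j)$ and $f_O(h_i)$ are at most $\delta(x)$.

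**Lemma 3.** Let $\beta\le\gamma/100$ and $s\ge C\big(\frac\mu{\gamma^2}+\frac{\zeta+\beta}{\beta^2}\big)\log\frac k\eta$. With probability at least $1-\eta/2$, the following hold for either kind of $c$-solver.

1. $Q(C_j)\ge(1-\frac\gamma{10\mu})\mu_j$ for all $j$, and $|Q(Z_u)-u|\le\beta$ for $u\in\{\zeta,\zeta+\beta,\zeta+4\beta\}$. Also $\frac1s\sum_{x\text{ regular}}f_O(x)\le2\Lambda$.
2. $T_{\hat\zeta}(Q,G)\le(\text{solver's cost})\le c\,T_{\hat\zeta}(Q,O)\le2c\Lambda$.
3. $\frac1s\sum_{x\text{ good}}\delta(x)\le(4+4c)\Lambda$.
4. If $\gamma=\mu-\zeta$, each $C_j$ has good mass at least $\frac{\mu_j}\mu\cdot\frac\gamma2$. If the solver is also balanced, each $S_i$ has good mass at least $\gamma/2$.

*Proof.* Item 1 follows from (1). For its last claim, apply (1) to $\beta f_O/\Lambda$ restricted to regular labels, which lies in $[0,1]$ by (3) and has mean at most $\beta$.

Since $\beta s\ge1$, we have $\zeta+2\beta\le\hat\zeta\le\zeta+3\beta$. The irregular points have mass at most $\zeta+2\beta$, and the irregular inliers have mass at most $3\beta$.

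Now discard the $\hat z$ largest labels. This removes every irregular point, and it removes inliers of mass at most $4\beta$. Each $C_j$ keeps mass at least $\mu-\gamma/10-4\beta\ge\mu-\gamma/5$. So $O$ yields a balanced solution of cost $T_{\hat\zeta}(Q,O)\le2\Lambda$, which proves item 2.

Item 3 follows by summing $\delta(x)\le2\|x-o_j\|^l+2\|x-h_i\|^l$.

For item 4, the good mass of $C_j$ is at least
$$Q(C_j)-3\beta-\hat\zeta\ge\tfrac{\mu_j}\mu\big(\mu-\tfrac\gamma{10}-\zeta-6\beta\big)\ge\tfrac{\mu_j}\mu\cdot\tfrac\gamma2.$$
The good mass of $S_i$ is at least $\mu-\gamma/5-\zeta-2\beta\ge\gamma/2$. ∎

The next lemma bounds the description length of $H$ by its displacement from $O$, with no factor of $k$ or $d$. For $0<M\le\infty$, define
$$\Phi_M(H)=\sum_{h\in H}\min(f_O(h),M)+\sum_j\min(f_H(o_j),M).$$

**Lemma 4.** Let $V\supseteq O$ be a finite set in $\mathbb R^d$, and let $0<\lambda\le M$. The sets $H$ with $\Phi_M(H)\le\Phi$ fall into at most $(4|V|+3)^{7\Phi/\lambda}$ classes such that any $H,H'$ in one class satisfy
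$$\Big|\sqrt{\min(f_H,M)}-\sqrt{\min(f_{H'},M)}\Big|\le20\sqrt\lambda\quad\text{on }V.$$
If $l=1$ and $M=\infty$, they also satisfy $|f_H-f_{H'}|\le20\sqrt{\lambda\Phi}$ on $V$.

*Proof.* **Encoding one center $h$.** Let $a\in V$ be nearest to $h$, and put $v=h-a$ and $D=\|v\|$. For $x\in V$ write $y=\|x-h\|$. Then $D\le y$ and $\|x-a\|\le2y$. We construct a word of length at most $1+6D^l/\lambda$ that determines a function $\varphi_h\ge0$ on $V$ with

$$|\varphi_h(x)-y|\le9\sqrt{\lambda D^{2-l}},\qquad|\varphi_h(x)^{l/2}-y^{l/2}|\le9\sqrt\lambda.\tag{5}$$

If $D^l\le\lambda$, the word is the single letter $a$, and $\varphi_h(x)=\|x-a\|$.

Otherwise, put $p=\lceil D^l/\lambda\rceil\le2D^l/\lambda$ and $\rho=(p\lambda)^{1/l}/\sqrt p$. Then $D^2/\rho^2\le p$ and $\rho\le\sqrt{2\lambda D^{2-l}}$. Start from $v'=0$. While some $w=\pm(x-a)/\|x-a\|$ with $x\in V\setminus\{a\}$ has $\langle v-v',w\rangle>\rho$, add $\rho w$ to $v'$. Each step lowers $\|v-v'\|^2$ by more than $\rho^2$, so there are at most $p$ steps.

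The word lists $a$, then $p$ and $\lfloor D/\rho\rfloor$ in unary, and then the signed points used. It has at most $1+3p$ letters. With $D'=\rho\lfloor D/\rho\rfloor$, set
$$\varphi_h(x)^2=\max\{0,\ \|x-a\|^2-2\langle x-a,v'\rangle+D'^2\}.$$
Then $|\varphi_h(x)^2-y^2|\le2\rho\|x-a\|+2\rho D\le6\rho y$, so $|\varphi_h(x)-y|\le6\rho$. This gives the first bound in (5). For $l=2$ the second bound is the same. For $l=1$ it follows on dividing by $\sqrt y\ge\sqrt D$.

**Encoding $H$.** The set $\{h\in H:f_O(h)>\lambda\}\cup\{o\in O:f_H(o)\le\lambda\}$ is within Hausdorff distance $\min(\lambda,\Phi)^{1/l}$ of $H$. Spend one letter on each $o\in O$ with $f_H(o)>\lambda$. Append the word of each $h\in H$ with $f_O(h)>\lambda$ and $D^l\le M$. The centers with $D^l>M$ do not affect the truncated costs on $V$.

Since $D^l\le f_O(h)$, the word of $h$ has length at most $7\min(f_O(h),M)/\lambda$. So the total length is at most $7\Phi/\lambda$. Use separate letters for deletions, anchors, signed points, the two counters and a blank. Then $4|V|+3$ letters suffice, and the concatenation can be parsed.

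Let $\varphi$ be the minimum of the functions $\varphi_h$ and of the distances to the undeleted points of $O$. By (5) and the Hausdorff bound, $\sqrt{\min(\varphi^l,M)}$ is within $10\sqrt\lambda$ of $\sqrt{\min(f_H,M)}$ on $V$. If $l=1$ and $M=\infty$, then $D\le\Phi$ also gives $|\varphi-f_H|\le10\sqrt{\lambda\Phi}$. Group the sets $H$ by their words. ∎

*Proof of Theorem 3.* Both $1/\beta$ and $\zeta/\beta^2$ are at most $N$, so Lemma 3 applies. Assume its conclusions.

**Step 1: $H$ is close to $O$.** Let $\mathcal H(B)$ consist of the finite sets $H$ with
$$\sum_{h\in H}f_O(h)\le B,\qquad\sum_j\mu_jf_H(o_j)\le\mu B.$$
Such sets have $\Phi_\infty(H)\le2B$ and lie within Hausdorff distance $B^{1/l}$ of $O$. By items 3 and 4 of Lemma 3, the output lies in $\mathcal H(20\Lambda/\gamma)$.

Let $\tau^*$ be the largest value of $f_O$ on an inlier. Call the instance *far* if $l=2$ and $\tau^*>400\Lambda/\gamma$. On a far instance, every outlier has
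$$f_H\ge\big(\sqrt{\tau^*}-\sqrt{20\Lambda/\gamma}\big)^2\ge100\Lambda/\gamma.$$
The solver's cost is at most $3\Lambda$, so it keeps outliers of mass at most $0.03\gamma$. It therefore discards inliers of mass at most $4\beta+0.03\gamma$. Thus $C_j$ has good mass at least $0.9\mu_j-7\beta-0.03\gamma\ge\mu_j/2$, and $S_i$ has good mass at least $0.8\mu-3\beta-0.03\gamma\ge\mu/2$. Item 3 now gives $H\in\mathcal H(20\Lambda/\mu)$.

Set $B=20\Lambda/\mu$ for far instances and $B=20\Lambda/\gamma$ otherwise. Then $H\in\mathcal H(B)$, and $B$ does not depend on the sample.

**Step 2: moving the trimming level.** Write $D_u(X)=T_u(X,H)-T_u(X,O)$. Fix $u=\zeta+4\beta$, $Z=Z_u$ and $v=Q(Z)$. Then $0\le v-\hat\zeta\le3\beta$. We claim that

$$|D_\zeta(P)-D_u(P)|+|D_{\hat\zeta}(Q)-D_v(Q)|=O(\xi\Lambda).\tag{6}$$

Each difference is the integral of $q_{X,H}-q_{X,O}$ over an interval $I$ of length at most $4\beta$. On $I$ we have $q_{X,O}\le\tau^*$, and $\int_Iq_{X,O}\le2\Lambda$. Apply (4). Its first term contributes at most $4\beta B=O(\xi\Lambda)$.

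The second term is present only for $l=2$. If the instance is not far, then $\tau^*\le20B$, and the term contributes $O(\beta B)$. If it is far, Cauchy–Schwarz bounds the contribution by $O(\sqrt{\beta B\Lambda})$, which is $O(\xi\Lambda)$ because $\beta\le\xi^2\mu$. This proves (6).

**Step 3: from the sample to the input.** Let $\tau_0=q_{P,O}(1-u)$, so that $\tau_0\le\min\{\tau^*,\Lambda/(4\beta)\}$. Let $J=\{\tau\ge0:|\tau^{1/l}-\tau_0^{1/l}|\le B^{1/l}\}$. For $K\in\mathcal H(B)$ and $\tau\in J$, define
$$\psi_{K,\tau}=\min(f_K,\tau)-\tau\mathbf 1_Z-f_O\mathbf 1_{Z^c}.$$
We have $T_u(P,O)=P(f_O\mathbf 1_{Z^c})$ and $T_v(Q,O)=Q(f_O\mathbf 1_{Z^c})$. The number $\tau=q_{P,H}(1-u)$ lies in $J$, and for this $\tau$ formula (2) gives

$$D_u(P)=P\psi_{H,\tau},\qquad D_v(Q)\ge Q\psi_{H,\tau}.\tag{7}$$

We apply Lemma 1 to the functions $\psi_{K,\tau}$. Given $\theta$, classify $K$ by Lemma 4 with $V=S\cup O$, $M=\infty$ and $\lambda=\theta^2B$. Classify $\tau$ by cutting the range of $\tau^{1/l}$ into intervals of length $\theta^2B^{1/l}$. This gives $\exp(O(\log s)/\theta^2)$ parts.

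Take $(K,\tau)$ and $(K',\tau')$ in one part. At each sample point, the square roots of $f_K$ and $f_{K'}$ differ by $O(\theta\sqrt B)$, and their $l$-th roots differ by $O(\theta B^{1/l})$. The same holds for $\tau$ and $\tau'$, and hence for $\min(f_K,\tau)$ and $\min(f_{K'},\tau')$. With $W=B+(l-1)\sqrt{B\tau_0}$, it follows that

$$|\psi_{K,\tau}-\psi_{K',\tau'}|=\begin{cases}O(\theta W)&\text{at every sample point},\\ O\big(\theta\sqrt B\,(\sqrt{f_K}+\sqrt{f_{K'}})\big)&\text{at sample points outside }Z.\end{cases}\tag{8}$$

By the Hausdorff bound, (8) also holds at all labels with $\theta=1$ when $(K',\tau')=(O,\tau_0)$. Since $\psi_{O,\tau_0}=0$, this bounds the functions themselves, and we may take $b=O(W)$.

Let $\omega=\max_jQ(C_j)/\mu_j$. Always $\omega\le1/\mu$, and (1) gives $\Pr[\omega>2]\le\mu$. So $\mathbb E\omega\le3$. On $C_j$ we have $f_K\le2f_O+2f_K(o_j)$, and therefore $Q(f_K\mathbf 1_{Z^c})\le2Q(f_O\mathbf 1_{Z^c})+2\omega\mu B$. Lemma 1 thus applies with $A=O(\log s)$ and
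$$R^2=C\big(W^2Q(Z)+B\,Q(f_O\mathbf 1_{Z^c})+\omega\mu B^2\big).$$
Since $\Lambda\le\mu B$, we have $\mathbb ER^2=O(W^2u+\mu B^2)$.

Now $\mu B^2\le400\xi^2\Lambda^2N$ and $u\le2\mu$. If the instance is not far, then $W=O(B)$. If it is far, then $\beta\le\xi^2\mu$ gives
$$B\tau_0u\le\frac{5\Lambda^2(\zeta+4\beta)}{\mu\beta}\le5\xi^2\Lambda^2\,\frac{\zeta+4\beta}{\beta^2}\le25\xi^2\Lambda^2N.$$
In both cases $W^2u$ and $\mathbb ER^2$ are $O(\xi^2\Lambda^2N)$. As $u\ge1/N$, also $W=O(\xi\Lambda N)$. By Lemma 1 and the choice of $s$, with probability at least $1-\eta/2$ all these functions satisfy $|P\psi-Q\psi|\le\xi\Lambda$.

Together with (6) and (7), this gives $D_\zeta(P)\le D_{\hat\zeta}(Q)+O(\xi\Lambda)$. Item 2 of Lemma 3 gives $D_{\hat\zeta}(Q)\le2\xi\Lambda$, which proves the theorem. ∎

We next allow arbitrary $\epsilon_1,\epsilon_2$ and arbitrary solvers.

**Theorem 4.** Let $\gamma=\mu$, or let $\gamma=\mu-\zeta>0$. Let $\kappa=k$ for a free $c$-solver and $\kappa=m$ for a balanced one. Run Algorithm 3 with $\beta=\xi^l\gamma$ and
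$$s=s\Big(\frac{\kappa(\mu+\zeta)}{\gamma^2\xi^{2l+2}}\Big).$$
With probability at least $1-\eta$, $\Delta^{-z}_l(P,H)\le(c+O(\xi))\Delta^{-z}_l(P,O)$. The output has at most $k+1$ centers, and at most $k$ if $\gamma=\mu-\zeta$.

*Proof.* Assume the conclusions of Lemma 3, and put $M=3c\Lambda/\beta$. Note that $\Lambda\le\mu M$.

**Uniform convergence.** The points that are not good have mass at most $2\zeta+5\beta$. Charge $M$ to each of them and $\delta(x)$ to each good point. By item 3, both
$$\sum_jQ(C_j)\min(f_G(o_j),M)\quad\text{and}\quad\sum_i\frac{|S_i|}s\min(f_O(h_i),M)$$
are $O((\mu+\zeta)M)$. Recall that $Q(C_j)\ge0.9\mu_j$. For a balanced solver $|S_i|\ge0.8\mu s$, so $\Phi_M(G)=O(mM)$. For a free solver, trivially $\Phi_M(G)\le2kM$. Adding $e$ raises $\Phi_M$ by at most $M$. Hence $O$, $G$ and $H$ all belong to the fixed class of sets $K$ with
$$\Phi_M(K)\le C\kappa M,\qquad\sum_j\mu_j\min(f_K(o_j),M)\le C(\mu+\zeta)M.$$

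Consider the functions $g=\min(f_K,\tau)$ with $K$ in this class and $\tau\le M$. Apply Lemma 4 with $\lambda=\theta^2M$, and cut the range of $\sqrt\tau$ into intervals of length $\theta\sqrt M$. This gives $\exp(O(\kappa\log s)/\theta^2)$ parts. Within a part, $|g-g'|\le21\theta\sqrt M(\sqrt g+\sqrt{g'})$ on $S$. With $\omega$ as before, every such $g$ satisfies
$$Qg\le M\,Q(Z_\zeta)+2Q(f_O\mathbf 1_{P_{\rm opt}})+2C\omega(\mu+\zeta)M.$$
So Lemma 1 applies with $A=O(\kappa\log s)$, $\sigma^2=O((\mu+\zeta)M^2)$ and $b=M$. With probability at least $1-\eta/2$,

$$|P\min(f_K,\tau)-Q\min(f_K,\tau)|\le\xi\Lambda\quad\text{for all such }K\text{ and all }\tau\le M.\tag{9}$$

By (3), $q_{Q,O}(1-\hat\zeta)\le\Lambda/\beta\le M$. So (2) and (9) give

$$\text{solver's cost}\le c\,T_{\hat\zeta}(Q,O)\le c\,T_{\hat\zeta}(P,O)+c\xi\Lambda.\tag{10}$$

**Case 1: every $C_j$ has good mass at least $\gamma/4$.** By item 4, this always holds if $\gamma=\mu-\zeta$. Item 3 gives $f_G(o_j)\le B:=32c\Lambda/\gamma$ for all $j$. By (3), $q_{P,G}(1-\hat\zeta)\le\Lambda/\beta+2B\le M$. Thus (2), (9) and (10) give
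$$T_{\hat\zeta}(P,G)\le c\,T_{\hat\zeta}(P,O)+O(\xi\Lambda).$$
Integrate (4) over $(1-\hat\zeta,1-\zeta]$, an interval of length at most $3\beta$. By Cauchy–Schwarz,
$$T_\zeta(P,G)-T_{\hat\zeta}(P,G)\le\Lambda-T_{\hat\zeta}(P,O)+3\beta B+2(l-1)\sqrt{3\beta B\Lambda}.$$
The last two terms are $O(\xi\Lambda)$. Adding the two inequalities gives $T_\zeta(P,H)\le T_\zeta(P,G)\le(c+O(\xi))\Lambda$.

**Case 2: $\gamma=\mu$, and some $C_j$ has good mass below $\mu/4$.** The regular points of $C_j\cap Y$ then have mass at least $0.9\mu-3\beta-\mu/4>\mu/2$. In particular $\zeta>\beta$. By item 1 and Markov's inequality, the regular points with $f_O>8\Lambda/\mu$ have mass at most $\mu/4$. So at least $\mu s/4$ points of $Y$ lie within $(8\Lambda/\mu)^{1/l}$ of $o_j$. The ball around $e$ therefore has radius at most $(32\Lambda/\mu)^{1/l}$.

Add mass $\hat\zeta-\zeta+\beta\le4\beta$ from this ball to the solver's solution. By (10),
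$$T_{\zeta-\beta}(Q,H)\le(c+c\xi+128\xi)\Lambda.$$
Let $F(\tau)=P\min(f_H,\tau)-\zeta\tau$. For $\tau\le M$, (2) and (9) give
$$F(\tau)\le(c+c\xi+129\xi)\Lambda-\beta\tau.$$
In particular $F(M)<0=F(0)$. Since $F$ is concave, it attains its maximum in $[0,M]$. Hence $T_\zeta(P,H)=\max F\le(c+O(\xi))\Lambda$. ∎

## 4 Lower Bounds

An algorithm may now read entries of the input array adaptively, or query distances in a general metric. It must succeed with probability $2/3$ on every significant instance. We assume $k\ge3$, $\epsilon_1\le1/20$ and $\zeta\le1/2$. The parameters are rational, and $n$ is large and such that all masses below are multiples of $1/n$.

**Theorem 5.** Let $\epsilon_1>\epsilon_2$. Any $(1+\xi)$-approximation with $k$ centers needs $\Omega(N)$ queries, where $N$ is as in Theorem 3. This holds even on the real line.

*Proof.* We use two-point testing. Let two inputs have mass functions $\pi,\pi'$ on the same locations, and suppose that no output is acceptable for both. After a random shuffle, $q$ queries are within total variation $q^2/n$ of $q$ independent draws. The squared total variation between the two product distributions is at most
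$$q\sum(\sqrt\pi-\sqrt{\pi'})^2\le q\,\mathcal D,\qquad\text{where }\mathcal D=\sum\frac{(\pi-\pi')^2}{\max(\pi,\pi')}.$$
Hence $q=\Omega(1/\mathcal D)$.

Each input consists of a gadget and $k-2$ remote locations, very far from the gadget and from each other. One remote location takes all leftover mass, which will exceed $0.4$. The others have mass $\mu$ each. Since $\gamma=\mu-\zeta>0$, a $2$-approximate solution must devote a center to each remote location. Its cost is then at least that of its other two centers on the gadget, with mass $\zeta$ discarded.

The gadget has three *main* locations. Break ties between nearest centers to the left. Then two adjacent main locations share a nearest center. Call the solution *left* if the left pair does so, and *right* if the right pair does so.

**First pair.** Put masses $\mu$, $3\mu$ and $\mu+w$ at $-1$, $0$ and $1$, where $w=4\xi\gamma$. The second input has the mirrored gadget.

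The least cost of serving masses $x,y$ at distance $1$ from one center is $\chi(x,y)=\min(x,y)$ for $l=1$, and $\chi(x,y)=(1/x+1/y)^{-1}$ for $l=2$. Discarding lowers this most when it is all applied to the smaller mass. So in the first input, the best left solution costs $\chi(\gamma,3\mu)$. Every right solution costs at least
$$\chi(\gamma+w,3\mu)\ge\frac{1+4\xi}{1+\xi}\,\chi(\gamma,3\mu)>(1+\xi)\,\chi(\gamma,3\mu).$$
The optimal clusters have mass at least $\mu$, so the input is significant. In the second input, left and right exchange roles. No output is acceptable for both, and $\mathcal D\le2w^2/\mu$. Thus $q=\Omega(\mu/(\gamma\xi)^2)$.

**Second pair, for $l=2$.** Put mass $a=10\mu$ at each of $-(1+\xi)$, $0$ and $1$. At $R=1/(4\xi)\ge25$, put mass $\zeta$ in the first input and $\zeta+w$ in the second, where $w=a/R^2$.

The centers $-(1+\xi)/2$ and $1$ show that both optima are at most $1.52a$. So an acceptable solution costs less than $1.54a$. Each main location keeps mass at least $0.9a$, so it is within distance $2$ of its center. Serving all three from one center would cost at least $1.8a$. Therefore both gadget centers serve main locations, and on the gadget it is best to discard only at $R$. In particular, both inputs are significant.

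In the first input, the optimum is $a/2$. Every left solution costs at least $(1+\xi)^2a/2$ and is unacceptable.

In the second input, the mass $w$ remaining at $R$ is served by the center that serves $1$. Every right solution costs at least
$$\frac a2+\frac{2aw}{2a+w}\Big(R-\frac12\Big)^2,$$
while the optimum is at most
$$\frac{(1+\xi)^2a}2+\frac{aw}{a+w}(R-1)^2.$$
Since $wR=4\xi a$, the difference is at least
$$\frac{aw}{a+w}\Big(R-\frac34\Big)-1.01\xi a\ge(0.99\cdot0.97\cdot4-1.01)\,\xi a>1.52\xi a.$$
So every right solution is unacceptable. Here $\mathcal D\le2w^2/(\zeta+w)$ and $w=160\xi^2\mu$. Thus $q=\Omega(\zeta/(\mu^2\xi^4))$. ∎

**Theorem 6.** With the other parameters fixed, each of the following needs $\Omega(n)$ queries:

1. any finite ratio with $k$ centers when $\epsilon_1\le\epsilon_2$, for any of the three objectives;
2. any ratio below $4$ for $k$-center with $k+1$ centers in a general metric.

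*Proof.* (1) Let $a=\mu n\le z$. Put $a+1$ and $a$ points at two twin locations, and put $z-a$ single points at distinct other locations. Spread the remaining points as evenly as possible over $k-1$ further locations, each of which receives more than $a$ points.

The optimum is $0$, and the instance is significant. The only $k$ centers of cost $0$ are the $k$ heaviest locations. Moving one point exchanges the twins. After a random shuffle, $q$ queries find that point with probability at most $q/n$. So $q\ge n/3$.

(2) Take $k$ hubs, each joined by unit edges to $k+2$ private leaves. Take also $z$ isolated points at distance $10$ from all other points. Call the remaining points *ordinary*. Join each ordinary point by a unit edge to an independent, uniformly random hub, and join any two ordinary points by an edge of length $2$. Use shortest-path distances and shuffle the points. The optimal radius is $1$, and the instance is significant with probability $1-o(1)$.

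With probability $1-o(1)$, an algorithm making $o(n)$ queries neither queries nor outputs a hub or a leaf. All the distances it then sees are independent of the attachments. So every hub has an output center attached to it with probability at most $(k+1)!/(2k^k)\le4/9$. Otherwise, the $k+2$ leaves of some hub are at distance at least $4$ from the output, and so are at least $z-(k+1)$ isolated points. These are more than $z$ points, so the radius is at least $4$. ∎

## 5 Future Work

Three questions remain open. The first is whether the nearly linear sample sizes can be combined with polynomial time for $k$-center, or with an arbitrary black box for $k$-median/means. The second is the optimal sample size with $k+1$ centers, for which we have no matching lower bound. The third is to find the best ratios for $k$-median/means in general metrics, where Lemma 4 is not available.
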